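# When Are Overcomplete Bag-of-Words Topic Models Learnable? A Sharp Threshold under Arbitrary Topic Co-occurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

A topic model is overcomplete if it has more topics than vocabulary words. Anandkumar, Hsu, Janzamin and Kakade showed that such models can be identified, even with correlated topics, when each topic persists over several consecutive words. We study the ordinary bag-of-words model, which has no persistence. Each document draws a set of $k$ topics from an arbitrary unknown distribution and mixes them with symmetric Dirichlet weights of a fixed non-integer parameter.

For random topics over $p$ words, we show that there is a threshold at $k\approx p$. If $k\le p^{1-\delta}$, then any polynomial number of topics, each of inverse-polynomial frequency, can be recovered to any inverse-polynomial accuracy, in polynomial time, from documents of constant length. If $k\ge p\log^2p$, then documents of constant length can leave all but $2k-1$ topics undetermined. The algorithm works under a deterministic low-interference condition, and it decomposes a class of Tucker tensors whose cores may be fully dense.

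## 1 Introduction

Overcomplete representations explain data with more latent features than observed dimensions. Real features are correlated: some occur together, some exclude one another, and some are much rarer than others. Overcompleteness alone can be handled by tensor decomposition, and correlation alone by geometric methods. The difficulty is to handle both.

Anandkumar, Hsu, Janzamin and Kakade [1] posed this problem for topic models. They observed that an overcomplete bag-of-words model with an unrestricted prior is not identifiable. They restored identifiability by assuming that a topic persists for $n$ consecutive words, which permits $O(p^n)$ sparse topics over $p$ words. Their recovery procedure is an exhaustive search.

This leaves the standard, exchangeable model open. Can one learn an overcomplete bag-of-words model without knowing anything about which topics occur together? We show that one can, efficiently, if the topics present in a document have Dirichlet weights. The quantity that must stay below the vocabulary size is the number of topics in one document. The total number of topics can be any polynomial.

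### 1.1 Summary of results

**Arbitrary co-occurrence.** The topic set of a document has an unknown distribution on $k$-subsets of the $q$ topics. This distribution may have exponentially many parameters. We require no approximate independence and no rank condition on it. In particular, two topics may always occur together.

**Deterministic conditions.** Suppose that the topics are incoherent, and that projecting onto a topic's direction reads off its weight with polynomially small interference from the other topics. Then all topics can be learned in polynomial time from documents of constant length (Theorem 1). The topics need not be sparse or have anchor words.

**A threshold for random topics.** Random topics satisfy these conditions for $k\le p^{1-\delta}$. For $k\ge p\log^2p$ and every fixed document length, we construct two models with exactly the same document distribution that need share only $2k-1$ topics (Theorem 2). Thus the statistical and computational thresholds are both $k=p^{1+o(1)}$.

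**Tensor decompositions with dense cores.** These results follow from a theorem on linear mixtures of independent weights that are switched on and off by an arbitrarily dependent mask (Theorem 3). The weights may be nonnegative and have unknown, distinct laws. For gamma weights we recover precisely the mixing directions. For a much larger class, including bounded weights, we obtain a polynomial-size list that contains them.

### 1.2 Overview of techniques

**Why nonnegative weights are difficult.** The moments of the model form a Tucker decomposition whose core records all co-occurrence probabilities. No entries vanish through persistence or cancellation of signs. Moreover, the co-occurrence law can make the average of many topics behave like a single topic, with nearly the same one-dimensional distribution.

**Topics are unpredictable directions.** Let $x$ be the weighted sum of a document's topics, and let $y=\langle x,u\rangle$. If $u$ is a topic direction, then $x-yu$ may reveal whether that topic is present, but it says nothing more about its weight. We encode this by a polynomial $\varphi$ such that no low-degree polynomial in $x-yu$ predicts $\varphi(y)$ or its first several derivatives.

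**Unpredictable directions are sparse.** Intuitively, if $u$ is spread over many topics, deleting the $u$-component changes each topic weight very little, so that component can be reconstructed. We make this precise with a polynomial deconvolution identity. It gives a constant-degree sum-of-squares proof that every unpredictable direction is close to a combination of boundedly many topics.

**Listing the solutions.** There are only polynomially many such combinations at any constant resolution. We list the feasible ones by rounding a semidefinite relaxation. For gamma weights, a positivity argument rules out combinations of two or more topics.

### 1.3 Related works

**Topic models.** The closest work is [1], discussed above. Guarantees for arbitrarily correlated bag-of-words topics rely on anchor words [6], expansion [2], or scattering conditions [12], and require linearly independent topics. Latent Dirichlet allocation reduces to a CP decomposition [3], so overcomplete tensor methods [4, 11, 15] apply to it. That reduction fails under general co-occurrence. Dirichlet weights on a random subset of topics were used in the focused topic model [22], with a specific law for the subset.

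To our knowledge, no earlier result learns overcomplete bag-of-words models with unrestricted co-occurrence from bounded-length documents, even inefficiently. Our assumptions do not subsume those of [1], which allows general priors and logarithmic topic supports but needs persistence.

**Dictionary learning.** The algorithm of [7] assumes nearly independent supports and sparsity below $\sqrt p$. The nonnegative model of [5] is learned in quasi-polynomial time. The sum-of-squares algorithms of [10, 15] assume small pairwise co-activation and vanishing non-square moments. Novikov and White [16] reach almost linear sparsity for uniform supports and symmetric weights. Awasthi and Vijayaraghavan [8] raised the question of arbitrary supports. Their algorithm assumes symmetric weights and a portion of samples with random supports. Peng, Kleinberg and Garg [18] study when a fitted dictionary recovers nonnegative sparse features.

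**Sources of the techniques.** Our rounding adapts the Gaussian contraction of Ma, Shi and Steurer [15]. We contract multiplication operators, which removes the need for entropy constraints or orthogonal solutions. Reweighting by sampled indices follows [9], and the covering argument is a polynomial form of Maurey's empirical method [19]. One of our constraints is a fixed-point equation of the kind used in FastICA [14].

## 2 Model

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$. The letter $K$ denotes a constant that depends only on the fixed parameters and may change from line to line.

### 2.1 Topic model with arbitrary co-occurrence

The topics are probability vectors $A_1,\dots,A_q\in\mathbb R^p$. Let $\mathcal P$ be any distribution on the $k$-subsets of $[q]$. A document of length $L$ is generated as follows.

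1. Draw $S\sim\mathcal P$.
2. Draw $(\theta_j)_{j\in S}\sim\operatorname{Dirichlet}(\alpha,\dots,\alpha)$.
3. Draw words $X_1,\dots,X_L$ independently from $\sum_{j\in S}\theta_jA_j$.

Words are encoded as standard basis vectors. The frequency of topic $j$ is $P_j=\Pr(j\in S)$.

Topics are measured relative to a background vector $o$, which is zero or a probability vector, and a scale $\nu>0$:
$$A_j=o+\nu s_ja_j,\qquad |a_j|=1,\qquad 1\le s_j\le C.$$
The learner knows $k,\alpha,o,\nu$, but not $q$, $\mathcal P$, $s_j$ or $a_j$.

### 2.2 Masked mixtures

A *masked mixture* is a random vector
$$x=\sum_{j=1}^q h_ja_j,\qquad h_j=\chi_j\xi_j. \tag{1}$$
Here the $a_j$ are unit vectors, and the mask $\chi\in\{0,1\}^q$ has an arbitrary law. The weights $\xi_j$ are independent of one another and of $\chi$. We put $P_j=\Pr(\chi_j=1)$. The *interference* at $j$ is
$$\zeta_j=\langle x,a_j\rangle-h_j=\sum_{i\ne j}h_i\langle a_i,a_j\rangle .$$

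To the topic model we associate the masked mixture with $\chi_j=\mathbf 1\{j\in S\}$ and $\xi_j=s_j\Gamma_j$, where $\Gamma_j\sim\operatorname{Gamma}(\alpha,1)$.

## 3 Conditions for Efficient Learning

### 3.1 Deterministic conditions

The conditions involve a small parameter $\eta$, known to the learner, and fixed integers $\ell,n_*\ge1$.

**Condition 1 (Polynomial size).** We have $p,q\le\eta^{-\ell}$, and $P_j\ge\eta^\ell$ for all $j$.

**Condition 2 (Low interference).** We have $|\langle a_i,a_j\rangle|\le\eta$ for $i\ne j$, and $\mathbb E|\zeta_j|^{n_*}\le\eta^{n_*}$ for all $j$.

**Theorem 1 (Learning under deterministic conditions).** *Fix a non-integer $\alpha>0$, a number $C\ge1$ and an integer $\ell\ge 1$. There are constants $n_*,L,K,\eta_0$ and a randomized algorithm with the following property. Suppose that $\eta\le\eta_0$, that $\nu\ge\eta^\ell$, and that Conditions 1 and 2 hold. Using at most $\eta^{-K}$ documents of length $L$ and time $\eta^{-K}$, the algorithm outputs, with probability at least $0.99$, exactly $q$ vectors which after relabeling satisfy*
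$$\|\widehat A_j-A_j\|_1\le\eta^\ell\qquad(j\in[q]).$$

The proof is in Appendix A. The document length does not grow with $k$, so a document may contain far fewer words than topics.

**Remark 1 (Worst-case co-occurrence).** If the $a_j$ have coherence $\mu$, then $(\mathbb E|\zeta_j|^{n_*})^{1/n_*}\le Kk\mu$ for every $\mathcal P$. The theorem therefore applies to every co-occurrence law with $k\le\mu^{-1+\delta}$, provided that $p,q,1/\nu$ and $1/P_j$ are polynomial in $1/\mu$.

**Remark 2 (Scope).** Any fixed inverse-polynomial accuracy is obtained by increasing $\ell$. We do not claim exact identification at a fixed length, and the exponents are large. The whole range $0<\alpha<1$ is covered. Integer values of $\alpha$ are not, for the reason given in Section 4.2.

### 3.2 Analysis under random topics

**Condition 3 (Random topics).** The background $o$ is uniform, $q\le p^\ell$, and $\nu\ge p^{-\ell}$. Fix probability vectors $\bar A_1,\dots,\bar A_q$ with
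$$\nu\le|\bar A_j-o|\le C\nu,\qquad \|\bar A_j-o\|_\infty\le p^{-\delta}\nu.$$
Each $A_j$ is obtained from $\bar A_j$ by an independent uniform permutation of the vocabulary.

This includes dense topics. It also includes the random supports of [1] when the degrees are comparable and lie between $p^{3\delta}$ and $p/2$, and the nonzero entries are comparable.

**Theorem 2 (Threshold for random topics).** *Fix a non-integer $\alpha>0$, $C\ge1$, $\ell\ge1$ and $0<\delta\le1/4$, and assume Condition 3.*

*(a) Let $k\le p^{1-\delta}$, and let $\mathcal P_0$ be any distribution on $k$-subsets. For large $p$, the following holds with probability at least $1-1/p$ over the topics. For every distribution $\mathcal P\le2\mathcal P_0$ with all $P_j\ge p^{-\ell}$, the algorithm of Theorem 1 recovers all topics to $\ell_1$ error $p^{-\ell}$, in time $p^{O(1)}$, from documents of length $O(1)$.*

*(b) Let $k\ge p\log^2p$ and $q\ge2k$, and fix any $L$. There is a distribution $\mathcal P_0$, independent of the topics and with all frequencies $\Omega_L(1/q)$, such that the following holds for large $p$ with probability at least $1-1/p$. Replace $A_{2k},\dots,A_q$ by any probability vectors within distance $C\nu$ of $o$, and call the result $A'$. Then there is a distribution $\mathcal P'$ with $\frac12\mathcal P_0\le\mathcal P'\le\frac32\mathcal P_0$ such that $(A,\mathcal P_0)$ and $(A',\mathcal P')$ give the same distribution on documents of length $L$.*

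The proof is in Appendix B.

**Remark 3 (The two parts concern the same class).** In (a), the law $\mathcal P$ may be chosen after seeing the topics, subject to $\mathcal P\le2\mathcal P_0$. In (b), the replacement topics may be fresh random topics, and $\mathcal P'$ obeys the same bound.

## 4 Learning via Tensor Decompositions

### 4.1 Moment characterization

**Lemma 1.** *For the masked mixture associated with the topic model, and for $n\le L$,*
$$\mathbb E\,x^{\otimes n}=(\alpha k)_n\,\nu^{-n}\;\mathbb E\big[(X_1-o)\otimes\cdots\otimes(X_n-o)\big].$$

*Proof.* Put $\Xi=\sum_{j\in S}\Gamma_j$ and realize $\theta_j$ as $\Gamma_j/\Xi$. Then $\Xi\sim\operatorname{Gamma}(\alpha k,1)$ is independent of $(S,\theta)$, and $\nu x=\Xi\sum_{j\in S}\theta_j(A_j-o)$. Now use $\mathbb E\,\Xi^n=(\alpha k)_n$ and the conditional independence of the words. ∎

### 4.2 Tucker decompositions with dense cores

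The tensor $\mathbb E\,x^{\otimes n}$ has a Tucker decomposition with factor matrix $[a_1|\cdots|a_q]$. If a multi-index uses each $j\in T$ exactly $n_j\ge1$ times, and no other index, then its core entry is
$$\Pr(\chi_j=1\text{ for all }j\in T)\prod_{j\in T}\mathbb E\,\xi_j^{n_j}.$$
When $k\ge n$, all these entries can be positive. We recover the factors under a non-Gaussianity assumption on the weights.

**Definition 1 (Admissible family).** A family $\mathcal F$ of laws with finite moments is *admissible* if it has two properties.

- Its moment sequences form a compact set in the product topology.
- For each law in $\mathcal F$, the following functionals on polynomials are linearly independent:
$$g\mapsto g^{(l)}(0)\quad(l\ge0),\qquad g\mapsto\mathbb E\,g^{(l)}(\xi)\quad(l\ge0),\qquad g\mapsto\mathbb E\,\xi g(\xi).$$

A *gamma family* is a family of gamma laws whose shape $\alpha$ and scale $s$ range over a compact subset of $((0,\infty)\setminus\mathbb Z)\times(0,\infty)$. Such a family is admissible. Indeed, the exponential generating series of the functionals are $z^l$, $z^l(1-sz)^{-\alpha}$ and $\alpha s(1-sz)^{-\alpha-1}$, and $(1-sz)^{-\alpha}$ is not a rational function. For integer $\alpha$ it is rational, and independence fails.

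The functionals are also independent for any bounded law with at least two nonzero support points. A dependence would make the law solve $Q(\partial)f+cyf=0$ as a distribution away from $y=0$, with $(Q,c)\ne0$. If the polynomial $Q$ is nonconstant, bounded support and uniqueness for linear differential equations force $f=0$ there. If $Q$ is constant, at most one nonzero support point is possible.

**Theorem 3 (Decomposition of masked mixtures).** *Fix $\ell$ and an admissible family $\mathcal F$. There are constants $n_*,L,K,\eta_0$ and a randomized algorithm with the following property. Let $x$ be a masked mixture whose weights have unknown laws in $\mathcal F$, and suppose that Conditions 1 and 2 hold with $\eta\le\eta_0$. Given the moments of $x$ of order at most $L$ to accuracy $\eta^{-K}$, the algorithm runs in time $\eta^{-O(1)}$ and outputs a list of unit vectors. With probability at least $0.999$:*

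*(a) every $a_j$ is within $\eta^\ell$ of a vector in the list;*

*(b) if $\mathcal F$ is a gamma family, every vector in the list is within $\eta^\ell$ of some $\pm a_j$.*

**Remark 4 (Variable numbers of topics).** Suppose that the document length is Poisson with mean $\sum_{j\in S}\Gamma_j$. Then the factorial moments of the word counts give the moments of $x$ directly. In this variant, Theorem 3 recovers the directions $a_j$ up to sign even if $|S|$ varies and each topic has its own unknown Dirichlet parameter.

## 5 Proof Techniques and Auxiliary Results

We write down a polynomial system that each topic satisfies (Lemma 3). We certify that all its solutions are nearly sparse (Lemma 4), and then list them (Theorem 4). Throughout the proof of Theorem 3, put
$$r=3\ell,\qquad D=4r,\qquad \varepsilon=\eta^r,\qquad\tau=\eta^{4r}.$$

### 5.1 The polynomial system

**Lemma 2 (Deconvolution polynomials).** *There are an even integer $d_0$ and a constant $K_0$ such that each law in $\mathcal F$ has polynomials $\varphi,g_0,\dots,g_{D-1}$ with the following properties. They have degree at most $d_0$, have coefficients bounded by $K_0$, and vanish to order at least $2D$ at zero. The polynomial $\varphi$ is monic of degree $d_0$. Finally,*
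$$\mathbb E\,\xi\varphi(\xi)=1,\qquad \mathbb E\,\varphi(\xi+\omega)\equiv0,\qquad \mathbb E\,g_l(\xi+\omega)\equiv\omega^l\pmod{\omega^{2D}}.$$

A *guess* is a pair $(\varphi,\lambda)$. Here $\lambda\in[\eta^\ell/2,2]$, and $\varphi$ is monic of degree $d_0$, vanishes to order at least $2D$ at zero, and has coefficients bounded by $K_0$. All these numbers lie on a grid of spacing $\eta^{2D}$, so there are polynomially many guesses.

For an indeterminate $u\in\mathbb R^p$, put $y=\langle x,u\rangle$. Let $N$ be a large constant. For $0\le b<D$, let $M_b(u)$ be the matrix of the quadratic form
$$(\vartheta,T_0,\dots,T_N)\longmapsto \mathbb E R^2-2\vartheta\,\mathbb E[\varphi^{(b)}(y)R]+\tau\vartheta^2,\qquad R=\sum_{c=0}^N\langle T_c,(x-yu)^{\otimes c}\rangle .$$
This form is positive semidefinite exactly when no such $R$ improves the mean squared prediction of $\varphi^{(b)}(y)$ by more than $\tau$ over the prediction zero. Let $M(u)$ be the block diagonal matrix with blocks $M_b(u)$.

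The system has variables $u$ and $Y$, where $Y$ is a square matrix:
$$
\begin{aligned}
&1-\gamma\le|u|^2\le1+\gamma,\qquad |Y|^2\le\eta^{-3N\ell}, &&\text{(S1)}\\
&\mathbb E\,y^{2m}\le B_m\lambda\qquad(2r\le m\le N), &&\text{(S2)}\\
&|\mathbb E[x\varphi(y)]-\lambda u|^2\le\tau, &&\text{(S3)}\\
&|M(u)-YY^\top|^2\le\tau^2. &&\text{(S4)}
\end{aligned}
$$
Here $\gamma\le1/100$ is a small constant, and $B_m=2^{2m+2}(1+\sup_{\mathcal F}\mathbb E\,\xi^{2m})$. There are boundedly many constraints, and their coefficients are polynomials in bounded-order moments of $x$.

**Lemma 3 (Topics are solutions).** *For each $i$, there are a guess and a matrix $Y$ such that $(a_i,Y)$ satisfies (S1)–(S4) with inverse-polynomial slack.*

Write the constraints as $f_i\ge0$, and put $f_T=\prod_{i\in T}f_i$. Let $\mathcal C_d$ be the cone of sums of terms $\sigma^2f_T$ of degree at most $d$, where $\sigma$ is a polynomial. We write $F\preceq G$ if $G-F\in\mathcal C_d$ for a constant $d$.

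**Lemma 4 (Solutions are nearly sparse).** *For any guess, put $t_j=\langle a_j,u\rangle$ and $\beta_j(u)=\lambda^{-1}\mathbb E[h_j\varphi(y)]$. Then*
$$\Big|u-\sum_j\beta_ja_j\Big|^2\preceq\varepsilon^2,\qquad \pm\beta_j\preceq\pi_j:=K_1t_j^{2r}+\varepsilon/q.$$
*The constant $K_1$ does not depend on $\gamma$, or on $N$ once $N$ is large enough.*

### 5.2 Listing the solutions of a polynomial system

**Theorem 4 (Enumeration).** *Fix $d$ and $\gamma\le1/100$. Consider at most $d$ constraints $f_i(u,Y)\ge0$ of degree at most $d$, in at most $Q$ variables, with coefficients bounded by $Q$. Assume that they include $1-\gamma\le|u|^2\le1+\gamma$ and a known bound on $|Y|^2$. Suppose that there exist $J\le Q$ points $v_i$ and polynomials $H_i\in\mathcal C_d$ with*
$$\sum_{i=1}^JH_i=1,\qquad \sum_{i=1}^JH_i\,(\gamma-|u-v_i|^2)\in\mathcal C_d. \tag{2}$$
*There is a randomized algorithm which, given the coefficients to accuracy $Q^{-K}$, outputs a list in time $Q^{O(1)}$. With probability at least $1-2^{-Q}$, every point $(u,Y)$ with all $f_i\ge1/Q$ has $u$ within $20\sqrt\gamma$ of the list.*

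The algorithm does not need to know the $v_i$ or the $H_i$.

**The algorithm for Theorem 3.** Put $\rho=40\sqrt\gamma$. For each guess, do the following.

1. Apply Theorem 4 to (S1)–(S4), and normalize the nonzero vectors in the list.
2. For each resulting vector $z$, add the constraint $|u-z|^2\le4\rho^2$ and solve the relaxation of Appendix A.1. If it returns a functional $\widetilde{\mathbb E}$, output $\widetilde{\mathbb E}u/|\widetilde{\mathbb E}u|$.

## Appendix A. Proof of the Deterministic Results

We use four elementary rules.

- If $\pm F\preceq F'$ and $\pm G\preceq G'$, then $\pm FG\preceq F'G'$.
- If $F^2\preceq c^2$ for a number $c>0$, then $\pm F\preceq c$.
- Nonnegative univariate polynomials, binary forms and quadratic forms are sums of squares. The corresponding inequalities hold for $\preceq$ after any polynomial substitution.
- Inequalities of uniformly bounded degree may be averaged over the data, because $\mathcal C_d$ is a finite-dimensional convex set.

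In particular, (S1) gives $\pm t_j\preceq2$.

The constants are chosen in this order: $K_1$; the radius $\rho_0$ in A.4; the exponent $c$ in A.5; $N$; $\gamma$; the degree of the relaxation; $n_*$; and $\eta_0$.

### A.1 Proof of Theorem 4

**Solving the relaxation.** We seek a linear functional $\widetilde{\mathbb E}$ on polynomials of a large constant degree. It must satisfy $\widetilde{\mathbb E}1=1$ and be nonnegative on all $\sigma^2f_T$. Given additional constraints $e\ge0$, it must also be nonnegative on each $\sigma^2f_Te$. We impose polynomial upper bounds on its absolute values at monomials. This is a semidefinite program of polynomial size.

Suppose that some point satisfies all the constraints with inverse-polynomial slack. Then so does every point of a cube of inverse-polynomial side around it. Integration over that cube makes all the constraint matrices positive definite, with inverse-polynomial least eigenvalue, since the degree is constant. The feasible set therefore contains a ball of inverse-polynomial radius, and the ellipsoid method [13] finds an exactly feasible functional in polynomial time. If there is no such point, the method either returns a feasible functional or reports failure.

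Inexact coefficients cause no difficulty. The norm constraints are known exactly. By those constraints, an estimate $\tilde f_i$ of any other constraint satisfies $\pm(f_i-\tilde f_i)\preceq1/(4Q)$. We use $\tilde f_i-1/(4Q)$ in place of $f_i$. This preserves half the slack, and the new cone contains the old one after a constant increase in degree.

**The iteration.** Start with an empty list. In each round, solve the relaxation with the additional constraints $|u-z|^2\ge100\gamma$ for all listed $z$. If it fails, stop. In that case every point with slack $1/Q$ is within $20\sqrt\gamma$ of the list.

Otherwise, apply $\widetilde{\mathbb E}$ to (2) and expand the $H_i$ into terms. By averaging, there are $i$, $T$ and $\sigma$ with $\widetilde{\mathbb E}[\sigma^2f_T]>0$ such that the functional
$$\mathbb E'[F]=\widetilde{\mathbb E}[\sigma^2f_TF]\big/\widetilde{\mathbb E}[\sigma^2f_T]$$
satisfies $\mathbb E'|u-v_i|^2\le\gamma$. Also $\mathbb E'|u-z|^2\ge100\gamma$ for each listed $z$. By the triangle inequality, $v_i$ is at distance at least $9\sqrt\gamma$ from the list.

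The mean $\bar u=\mathbb E'u$ satisfies $|\bar u-v_i|\le\sqrt\gamma$ and $1-2\gamma\le|\bar u|^2\le1+\gamma$. Put $e=\bar u/|\bar u|$.

**Rounding.** Give the polynomials of degree at most $d$ the inner product $(F,G)\mapsto\widetilde{\mathbb E}[f_TFG]$, and pass to the quotient by its null space. Let $n=Q^{O(1)}$ be the dimension of the quotient. Define symmetric operators $U_a$ on it by $\langle F,U_aG\rangle=\widetilde{\mathbb E}[f_Tu_aFG]$. Cauchy–Schwarz shows that they are well defined and that
$$\sum_a\|U_aF\|^2\le\widetilde{\mathbb E}[f_T|u|^2F^2]\le2\|F\|^2.$$

Put $U(g)=\sum_ag_aU_a$. For a standard Gaussian vector $g$, the matrix Gaussian inequality [21] gives $\Pr(\|U(g)\|\ge s)\le2ne^{-s^2/4}$. With $s=2\sqrt{\log 4n}$, the symmetric set $\mathcal K=\{g:\|U(g)\|\le s\}$ has Gaussian measure at least $1/2$. By symmetry, its translate $(s/\gamma)e+\mathcal K$ has measure at least
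$$\tfrac12e^{-s^2/(2\gamma^2)}=Q^{-O(1)}.$$

Suppose that $g$ lies in this translate. Let $F$ be a top unit eigenvector of $U(g)$, and put $z=\widetilde{\mathbb E}[f_TF^2u]$. Comparing the Rayleigh quotients of $F$ and $\sigma$ gives
$$(s/\gamma)\langle z,e\rangle+s\ge(s/\gamma)(1-2\gamma)-s.$$
Thus $\langle z,e\rangle\ge1-4\gamma$. Since $|z|^2\le1+\gamma$, we get $|z-e|\le3\sqrt\gamma$, and hence $|z-v_i|\le5\sqrt\gamma$.

In each round the algorithm tries every $T$ and polynomially many vectors $g$, and appends all the resulting vectors $z$. It suffices to compute the Rayleigh quotients and the outputs to inverse-polynomial accuracy. With probability at least $1-4^{-Q}$, one more point $v_i$ comes to lie at distance less than $9\sqrt\gamma$ from the list. Therefore the relaxation fails within $Q+1$ rounds, with the stated probability. ∎

### A.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Consider the functionals of Definition 1 with $l<2D$. Their independence on polynomials of degree less than $d$ is an open condition on the moments, and it holds for each law when $d$ is large. By compactness, one even $d_0>2D$ works for all laws, with a uniform lower bound on the least singular value.

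We may therefore prescribe bounded values for these functionals using a polynomial of degree less than $d_0$ with bounded coefficients. This gives the $g_l$. For $\varphi$, start with $y^{d_0}$ and correct it by such a polynomial. ∎

We record a consequence of Conditions 1 and 2. For bounded $m\ge1$, splitting at $|\zeta_j|=\sqrt\eta$ gives
$$\mathbb E[\chi_j|\zeta_j|^m]\le\sqrt\eta\,P_j+\eta^{-\ell}\,\mathbb E|\zeta_j|^{m+2\ell}\le2\sqrt\eta\,P_j. \tag{3}$$

*Proof of Lemma 3.* Take $u=a_i$, so that $y=h_i+\zeta_i$. Let $\varphi$ be the polynomial of Lemma 2 for $\xi_i$, and put $\lambda=\mathbb E[y\varphi(y)]$. By (3), $\lambda=P_i(1+O(\sqrt\eta))$. Then (S2) holds with slack, because $\mathbb Ey^{2m}\le2^{2m-1}(P_i\,\mathbb E\xi_i^{2m}+\eta^{2m})$.

Condition on the mask and on all weights other than $\xi_i$. This fixes $\zeta_i$ and
$$x-yu=\sum_{j\ne i}h_ja_j-\zeta_ia_i.$$
For $b<D$ and either value of $\chi_i$, the conditional mean of $\varphi^{(b)}(y)$ is a polynomial in $\zeta_i$ divisible by $\zeta_i^D$. Its $L^2$ norm is at most $K\eta^D$. Hence
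$$|\mathbb E[\varphi^{(b)}(y)R]|\le K\eta^D(\mathbb ER^2)^{1/2}$$
for every polynomial $R$ in $x-yu$.

It follows that $M(a_i)$ is positive semidefinite. Take $Y=M(a_i)^{1/2}$. Then (S4) holds with slack $\tau^2$, and $|Y|^2=\operatorname{tr}M(a_i)\le Kq^{2N}$. Taking $R$ linear gives $|\mathbb E[x\varphi(y)]-\lambda u|\le Kq\eta^D$, which proves (S3). Rounding $\varphi$ and $\lambda$ to the grid changes only the constants in these bounds. ∎

### A.3 Proof of Lemma 4

The first assertion follows from (S3), since $\mathbb E[x\varphi(y)]=\lambda\sum_j\beta_ja_j$ and $\tau/\lambda^2\le\varepsilon^2$.

For the second, fix $j$ and drop it from the notation. Define
$$y'=\langle x-ha,u\rangle,\qquad \omega=\zeta-ty',\qquad W=\langle x-yu,a\rangle .$$
The quantities $\chi,\zeta,y',\omega$ do not depend on $\xi$, and
$$y=y'+th,\qquad W=(1-t^2)h+\omega .$$

**Step 1: consequences of the constraints.** Admissible laws are nonconstant. By compactness, the binary form $\mathbb E_\xi(y'+t\xi)^{2m}$ is at least $K^{-1}(y'^2+t^2)^m$. With (S2), this gives
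$$\mathbb E\big[(y'^2+\chi t^2)^m\big]\preceq K_m\lambda\qquad(2r\le m\le N). \tag{4}$$
The lower even moments of $y$ and $y'$ are then $\preceq K$, and $\mathbb EW^{2c}\preceq K_c$ for $c\le N$.

By (S4), $v^\top M(u)v\succeq-\tau|v|^2$ for every fixed vector $v$. Choose $v$ to represent $\vartheta=\pm1$ and $R=\sqrt\tau\,W^c$. Then $|v|^2\le2$, and we obtain
$$\pm\mathbb E[\varphi^{(b)}(y)W^c]\preceq K_c\,\eta^{2r}\qquad(b<D,\ c\le N). \tag{5}$$

**Step 2: deconvolution.** Call $\varphi^{(b)}(y')\,t^e\omega^l$ a *term* if $e\ge b$. By Taylor's formula, $\mathbb E_\xi[\xi\varphi(y'+t\xi)]$ is a linear combination of terms.

Suppose that $\chi=1$, $b\le e<D$ and $l<D$. Let $g_l$ be the polynomial of Lemma 2 for the law of $\xi$. Expanding in $t$ gives
$$\mathbb E_\xi\big[t^e\varphi^{(b)}(y)\,g_l(W)\big]=\varphi^{(b)}(y')\,t^e\omega^l+\text{other terms},$$
where each of the other terms has exponent of $t$ greater than $e$, or exponent of $\omega$ at least $D$.

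We can therefore eliminate the terms with $l<D$ successively for $e=0,1,\dots,D-1$. This produces a linear combination $G$ of the expressions $t^e\varphi^{(b)}(y)g_l(W)$ with the following property. When $\chi=1$, the remainder
$$\Delta=\mathbb E_\xi[h\varphi(y)-G]$$
is a combination of terms with $\max(e,l)\ge D$.

When $\chi=0$, we have $h=0$, $y=y'$ and $W=\omega$. Each $g_l$ vanishes to order at least $2D$ at zero, so in this case $\Delta$ is a combination of terms with $l\ge D$ and $b<D$.

All degrees and coefficients here are bounded in terms of $\ell$ and $\mathcal F$. By (5), $\pm\mathbb EG\preceq K\eta^{2r}$.

**Step 3: the remainder.** Substitute $\omega=\zeta-ty'$, and recall that $\varphi$ vanishes to order at least $2D$. Every monomial $y'^{n_1}t^{n_2}\zeta^{n_3}$ of $\Delta$ then satisfies
$$n_2+n_3\ge4r,\qquad n_1+n_2\ge8r\ \text{ if }\chi=1,\qquad n_1\ge4r\ \text{ if }\chi=0 .$$

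First suppose that $n_3\ge2r$ or $|\zeta|>1$. Then
$$\pm y'^{n_1}t^{n_2}\zeta^{n_3}\preceq K\big(\eta^{2r}y'^{2n_1}+\eta^{-2r}\zeta^{2\max(n_3,2r)}\big).$$
The expectation of the right side is $\preceq K\eta^{2r}$.

Otherwise $n_2>2r$ and $|\zeta|\le1$. Factor out $t^{2r}$. If $\chi=1$, what remains has degree at least $6r$ in $(y',t)$. If $\chi=0$, it has degree at least $4r$ in $y'$. In both cases,
$$\pm y'^{n_1}t^{n_2}\zeta^{n_3}\preceq Kt^{2r}\sum_{m=2r}^{m_0}(y'^2+\chi t^2)^m$$
for a constant $m_0$. By (4), the expectation of the right side is $\preceq K\lambda t^{2r}$.

Adding these bounds gives $\pm\mathbb E[h\varphi(y)]\preceq K\lambda t^{2r}+K\eta^{2r}$. Divide by $\lambda$ and use $K\eta^{2r}/\lambda\le\varepsilon/q$. We used (4) and (5) only for orders bounded in terms of $\ell$ and $\mathcal F$, so $K_1$ is independent of $N$ and $\gamma$. ∎

### A.4 Proof of Theorem 3(a)

The Gram matrix of the tensors $a_j^{\otimes r}$ has norm at most $1+q\eta^r\le2$. Hence, for any vector $v$ of polynomials,
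$$\sum_j\langle a_j,v\rangle^{2r}\preceq2|v|^{2r}. \tag{6}$$
In particular, $\sum_j\pi_j\preceq K_2$ for a constant $K_2$.

**The covering certificate.** Assign the polynomial weight $(\pi_j\pm\beta_j)/(2K_2)$ to the point $\pm K_2a_j$, and the weight $1-\sum_j\pi_j/K_2$ to the origin. These weights are $\succeq0$, they sum to one, and their mean is $w=\sum_j\beta_ja_j$.

For each ordered $m$-tuple $i$ of these points, let $H_i$ be the product of their weights and let $v_i$ be their average. Then $\sum_iH_i=1$. The formula for the variance of a sample mean is a polynomial identity, and it gives
$$\sum_iH_i|u-v_i|^2\preceq|u-w|^2+K_2^2/m\preceq\gamma$$
for a large constant $m$. Thus (2) holds with $J=(2q+1)^m$.

By Lemma 3 and Theorem 4, for each $a_i$ some guess yields a unit vector $z$ within $\rho$ of $a_i$. For this guess and this $z$, the second relaxation has a solution with slack, so it returns a functional.

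**Local accuracy.** We claim that there is a constant $\rho_0>0$, independent of $N$ and $\gamma$, with the following property. If $\rho\le\rho_0$ and $z$ is within $\rho_0$ of $\pm a_i$, then any output for $z$ is within $K\varepsilon$ of the same vector $\pm a_i$.

Put $v=u-t_ia_i$. The added constraint gives $|v|^2\preceq10\rho_0^2$. Projecting the inequality of Lemma 4 onto $a_i^\perp$ gives
$$|v|^2\preceq2\varepsilon^2+2\Big(\sum_{j\ne i}\pi_j\Big)^2.$$
For $j\ne i$ we have $t_j=\langle a_j,v\rangle+t_i\langle a_i,a_j\rangle$. So (6) gives $\sum_{j\ne i}t_j^{2r}\preceq K|v|^{2r}+Kq\eta^{2r}$. Consequently,
$$|v|^2\preceq K\varepsilon^2+K|v|^{4r}\preceq K\varepsilon^2+K\rho_0^2|v|^2 .$$
Choose $\rho_0\le1/10$ with $K\rho_0^2\le1/2$. Then $|v|^2\preceq K\varepsilon^2$.

Thus $\widetilde{\mathbb E}u$ is within $3\rho_0$ of $\pm a_i$, and its component orthogonal to $a_i$ has norm at most $K\varepsilon$. This proves the claim. Since $K\varepsilon\le\eta^\ell$, part (a) follows. ∎

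### A.5 Proof of Theorem 3(b)

Fix constants $K_3,R_0\ge1$ such that every guessed $\varphi$ satisfies $\varphi\ge-K_3$ on $\mathbb R$ and $\varphi\ge1$ outside $[-R_0,R_0]$.

**Lemma 5 (Positivity).** *Fix a gamma family and constants $c_0,B>0$. There is a positive even integer $c$ such that*
$$\mathbb E_\xi\big[\varphi(y)(\xi-ty)^c\big]\ge B^c,\qquad y=y'+t\xi,$$
*for every law in the family, every guessed $\varphi$, every $y'\in\mathbb R$, and every real $t$ with $|t|\ge c_0$ and $1-t^2\ge c_0$.*

*Proof.* The function $W=\xi-ty$ is affine in $\xi$, with slope $\kappa=1-t^2\ge c_0$. Let $f(\xi)$ be the gamma density multiplied by $W^c$, and extend it by zero to $\xi\le0$. Put
$$I=\{\xi\ge1:|y|\le R_0\},\qquad O=\{\xi>0:|y|>R_0\}.$$
On $I$ we have $|W-\xi|\le R_0$. We may therefore choose a constant $\Lambda$, independent of $c$, such that $I+\Lambda$ and $I-\Lambda$ are disjoint, $|y|>R_0$ and $\varphi(y)\ge2K_3$ on both sets, and $W(\xi+\Lambda)\ge|W(\xi)|+1$ for $\xi\in I$.

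We claim that for large $c$,
$$f(\xi+\Lambda)+f(\xi-\Lambda)\ge f(\xi)\qquad(\xi\in I). \tag{7}$$
If $\xi\le c^{2/3}$, then $f(\xi+\Lambda)\ge K^{-1}\big(1+(c^{2/3}+R_0)^{-1}\big)^cf(\xi)\ge f(\xi)$. If $\xi>c^{2/3}$, then
$$\frac{f(\xi+\Lambda)f(\xi-\Lambda)}{f(\xi)^2}=\Big(1-\frac{\Lambda^2}{\xi^2}\Big)^{\alpha-1}\Big(1-\frac{\kappa^2\Lambda^2}{W^2}\Big)^c\ge\frac14,$$
and the arithmetic–geometric mean inequality gives (7).

By (7), we have $\int_Of\ge\int_If$ and $\int_O\varphi f\ge\max\{\int_Of,\ 2K_3\int_If\}$. On the rest of $(0,\infty)$, we have $|W|\le R_0+1$. Hence
$$\mathbb E[\varphi(y)W^c]\ge\tfrac12\int_Of-K_3(R_0+1)^c\ge\tfrac14\,\mathbb EW^c-2K_3(R_0+1)^c .$$
Finally, $\mathbb EW^c\ge(c_0/2)^c\,\mathbb E(\xi-\xi')^c$ for an independent copy $\xi'$ of $\xi$. This grows faster than any exponential in $c$, uniformly over the family. ∎

Suppose that the second relaxation returns $\widetilde{\mathbb E}$ for a unit vector $z$ at distance more than $\rho_0$ from every $\pm a_j$. By A.4, it is enough to derive a contradiction.

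**Finding a correlated topic.** Put $\bar t_j=\langle z,a_j\rangle$. By Lemma 4 and the added constraint,
$$\sum_j\bar t_j\,\widetilde{\mathbb E}\beta_j\ge\tfrac12,\qquad\sum_j|\widetilde{\mathbb E}\beta_j|\le K_2.$$
The indices with $|\bar t_j|<1/(4K_2)$ contribute at most $1/4$ to the first sum. By (6), there are boundedly many other indices. So there are an index $j$ and a constant $c_0>0$, independent of $N$ and $\gamma$, with
$$|\bar t_j|\ge c_0,\qquad 1-\bar t_j^2\ge c_0,\qquad|\widetilde{\mathbb E}\beta_j|\ge c_0.$$

For any $\kappa>0$ we have $\pm2h_j\varphi(y)\preceq\kappa\varphi(y)^2+h_j^2/\kappa$. With (S2), this gives $2c_0\lambda\le K\kappa\lambda+KP_j/\kappa$. Taking $\kappa$ to be a small constant shows that $\lambda\le KP_j$.

**Contradicting unpredictability.** Use the notation of A.3 for this $j$, and put
$$\Theta(t,\zeta)=\varphi(y'+th)\big((1-t^2)h+\zeta-ty'\big)^c=\varphi(y)W^c.$$
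First consider $\Theta(\bar t,0)$. When $\chi=1$, Lemma 5 gives $\mathbb E_\xi\Theta(\bar t,0)\ge B^c$. When $\chi=0$, we have $\Theta(\bar t,0)\ge-KR_0^c\,y'^{2D}$.

These are univariate polynomial inequalities in $y'$, so we may apply $\widetilde{\mathbb E}$ to them. By (4),
$$\widetilde{\mathbb E}\,\mathbb E\,\Theta(\bar t,0)\ge B^cP_j-KR_0^c\lambda\ge2P_j,$$
where we first choose $B$ large and then take $c$ from Lemma 5.

Next write $\Theta(t,\zeta)-\Theta(\bar t,0)=(t-\bar t)\Theta_1+\zeta\Theta_2$. Every monomial of the polynomials $\Theta_1$ and $\Theta_2$ has degree at least $2D$ in $(y',h)$. The added constraint gives $\pm(t-\bar t)\preceq2\rho$.

By (4), the event $|\zeta|\le\sqrt\eta$ contributes at most $K_c(\rho+\sqrt\eta)(\lambda+P_j)$ to the difference. The complementary event contributes at most $K_c\eta^{2r}$, by Cauchy–Schwarz, (4) and Condition 2 with $n_*$ large. For sufficiently small $\rho$ and $\eta$, we conclude that
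$$\widetilde{\mathbb E}\,\mathbb E[\varphi(y)W^c]\ge P_j\ge\eta^\ell.$$
This contradicts (5). ∎

### A.6 Proof of Theorem 1

By Lemma 1 and Hoeffding's inequality, polynomially many documents determine the required moments of $x$ to any fixed inverse-polynomial accuracy. Apply Theorem 3 with $5\ell$ in place of $\ell$. Group the outputs by direction, up to sign, and keep one from each group. By incoherence, this gives exactly one vector $\hat a_j$ within $\eta^{5\ell}$ of $\pm a_j$ for each $j$.

It remains to find the sign and the length $s_j$. Put $y=\langle x,\hat a_j\rangle$. In every fixed $L^n$ norm, $y$ is within $K\eta^{4\ell}$ of $\pm(h_j+\zeta_j)$. By (3),
$$\frac{\mathbb E\,y^{2\ell+1}}{(\alpha+2\ell)\,\mathbb E\,y^{2\ell}}=\pm s_j+O(\sqrt\eta).$$
This determines the sign, which we now take to be positive, and gives a first estimate of $s_j$.

Let $\varphi$ be the polynomial of Lemma 2 for $\Gamma\sim\operatorname{Gamma}(\alpha,1)$. Then
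$$\mathbb E\,\varphi(\kappa\Gamma+\omega)\equiv(\kappa-1)J(\kappa,\omega)\pmod{\omega^{2D}}$$
for a polynomial $J$. Integration by parts gives $J(1,0)=\mathbb E\,\Gamma\varphi'(\Gamma)=\mathbb E(\Gamma-\alpha)\varphi(\Gamma)=1$. Therefore, uniformly for $s$ within $\eta^{1/3}$ of the first estimate,
$$\mathbb E\,\varphi(y/s)=P_j\,(s_j/s-1)(1+o(1))+O(\eta^{4\ell}).$$

Minimize the absolute value of the left side over a grid of spacing $\eta^{4\ell}$ in this interval. The minimizer satisfies $|\hat s_j-s_j|\le K\eta^{3\ell}$. Output $\widehat A_j=o+\nu\hat s_j\hat a_j$. Since $\nu\le2$, its $\ell_1$ error is at most $K\sqrt p\,\eta^{3\ell}\le\eta^\ell$. ∎

## Appendix B. Proof of the Threshold for Random Topics

### B.1 Proof of Theorem 2(a)

Each $a_j$ is a uniformly permuted unit vector with coordinate sum zero and $\|a_j\|_\infty\le p^{-\delta}$. For $i\ne j$, conditionally on $a_j$, the inner product $\langle a_i,a_j\rangle$ has mean zero and variance $1/(p-1)$.

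Fix an even integer $n$. Grouping index tuples by their pattern of equalities gives
$$\mathbb E\langle a_i,a_j\rangle^n=\sum_\Pi\frac{Z_\Pi(a_i)Z_\Pi(a_j)}{p(p-1)\cdots(p-|\Pi|+1)}.$$
Here $\Pi$ ranges over the partitions of $[n]$, and $Z_\Pi(a)$ is the sum of $\prod_{B\in\Pi}a(w_B)^{|B|}$ over distinct coordinates $w_B$.

By inclusion–exclusion, $Z_\Pi(a)$ is a bounded combination of products of at most $|\Pi|$ power sums, of total degree $n$. The first power sum is zero. For $m\ge2$, the $m$th has absolute value at most $p^{-\delta(m-2)}$. Hence $|Z_\Pi(a)|\le Kp^{-\delta(n-2|\Pi|)_+}$. Since $\delta\le1/4$,
$$\mathbb E\langle a_i,a_j\rangle^n\le Kp^{-2\delta n}.$$

Rosenthal's inequality [20] states that independent centered variables $V_i$ satisfy
$$\mathbb E\Big|\sum_iV_i\Big|^n\le K_n\Big[\Big(\sum_i\mathbb EV_i^2\Big)^{n/2}+\sum_i\mathbb E|V_i|^n\Big].$$
Apply it to $\zeta_j$ conditionally on $a_j$ and $S\sim\mathcal P_0$. Averaging over both the topics and the data gives, for $n\ge1/\delta$,
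$$\mathbb E\,\zeta_j^n\le K\big((k/p)^{n/2}+kp^{-2\delta n}\big)\le Kp^{-\delta n/2}.$$

Put $\eta=p^{-\delta/3}$ and take $n\ge n_*$ large. By Markov's inequality and a union bound, with probability at least $1-1/p$ we have $|\langle a_i,a_j\rangle|\le\eta$ for all $i\ne j$, and $\mathbb E_{\mathcal P_0}\zeta_j^n\le\eta^n/2$ for all $j$. Condition 2 then holds for every $\mathcal P\le2\mathcal P_0$. Apply Theorem 1 with $\lceil3\ell/\delta\rceil$ in place of $\ell$. ∎

### B.2 Proof of Theorem 2(b)

In this proof $K$ may depend on $L$. Put $w_j=(A_j-o)/\nu$. These vectors lie in the space $\mathcal H$ of vectors with coordinate sum zero.

**The reference law.** Arrange the first $2k-2$ topics in pairs $(w_l^+,w_l^-)$, for $1\le l\le k-1$. Under $\mathcal P_0$, a uniform sign vector $\sigma$ selects one topic from each pair. The last topic $J$ of the document is chosen independently. It equals $2k-1$ with probability $1-\kappa$, and otherwise it is uniform on $\{2k,\dots,q\}$. The small constant $\kappa$ is chosen below.

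The law $\mathcal P'$ will differ only in that $\sigma$ has density $1+\varrho(\sigma)$, with $\mathbb E\varrho=0$.

**Generating series.** Work with formal power series in $u\in\mathcal H$, truncated after degree $L$. Let $\|G\|$ be the sum of the Frobenius norms of the symmetric coefficient tensors of $G$. This norm is submultiplicative. Define
$$m_l^\pm=(1-\langle w_l^\pm,u\rangle)^{-\alpha},\qquad f_l=\frac{m_l^+-m_l^-}{m_l^++m_l^-},\qquad\Psi=\mathbb E_J(1-\langle w_J,u\rangle)^{-\alpha}.$$
Define $\Psi'$ in the same way from $A'$, and put $\Phi=\prod_l(m_l^++m_l^-)/2$. The moment generating series of $x$ in the two models are
$$\Psi\Phi\qquad\text{and}\qquad\Psi'\Phi\,\Big(1+\sum_{T\ne\emptyset}\hat\varrho(T)\prod_{l\in T}f_l\Big),$$
where the $\hat\varrho(T)$ are the Fourier coefficients of $\varrho$. By Lemma 1, it suffices to arrange that
$$\sum_{T\ne\emptyset}\hat\varrho(T)\prod_{l\in T}f_l=\Psi/\Psi'-1. \tag{8}$$
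The right side has no constant term and has norm at most $K\kappa$. Sets with $|T|>L$ do not contribute, because each $f_l$ has no constant term.

**Solving (8).** Divide the pairs into $L$ groups of nearly equal size. For group $g$, let $F_g^{(n)}$ be the matrix whose columns are the degree-$n$ coefficient tensors of its series $f_l$. The columns of $F_g^{(1)}$ are $\alpha(w_l^+-w_l^-)/2$.

We have $\mathbb Ew_j=0$ and $\mathbb Ew_jw_j^\top=|w_j|^2I_{\mathcal H}/(p-1)$. Since $k\ge p\log^2p$, the matrix Chernoff inequality [21] gives two bounds for all groups, with probability at least $1-1/p$.

- The matrix $F_g^{(1)}$ has a right inverse $V_g$ on $\mathcal H$ of operator norm at most $K\sqrt{p/k}$.
- The matrices with columns $w_l^+$, and with columns $w_l^-$, have operator norm at most $K\sqrt{k/p}$.

Each $F_g^{(n)}$ is a fixed linear combination of symmetrized Khatri–Rao products of the last two matrices. The Gram matrix of a Khatri–Rao product is the entrywise product of the Gram matrices. Entrywise multiplication by a positive semidefinite matrix increases the operator norm by at most its largest diagonal entry. Hence $\|F_g^{(n)}\|_{\rm op}\le K\sqrt{k/p}$, and so $\|F_g^{(n)}V_g\|_{\rm op}\le K$.

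Given a symmetric tensor $G_n$ of order $n\le L$, use $(V_1\otimes\cdots\otimes V_n)G_n$ as the Fourier coefficients on the sets with one element from each of the first $n$ groups. These coefficients have Euclidean norm at most $K|G_n|$. They contribute $G_n$ to the left side of (8), together with terms of higher degree and total norm at most $K|G_n|$.

Apply this construction to the residual in (8), successively for $n=1,\dots,L$. We obtain a solution $\varrho_0$ of degree at most $L$, with $\mathbb E\varrho_0=0$ and $\|\varrho_0\|_{L^2}\le K\kappa$.

**Making the density positive.** Bonami's inequality [17] states that $\|G\|_{L^4}\le3^{L/2}\|G\|_{L^2}$ for polynomials $G$ of degree at most $L$ on the discrete cube. By Hölder's inequality, $\|G\|_{L^2}\le3^L\|G\|_{L^1}$. So the functional $G\mapsto\mathbb E[\varrho_0G]$ has norm at most $3^LK\kappa$ on this subspace of $L^1$.

By the Hahn–Banach theorem, there is a function $\varrho$ with $\|\varrho\|_\infty\le3^LK\kappa$ whose Fourier coefficients agree with those of $\varrho_0$ through degree $L$. Choose $\kappa$ so that this bound is at most $1/2$. Then $1+\varrho$ is a density with values in $[1/2,3/2]$, and (8) holds. ∎
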